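\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}

\title{An Entropy Threshold for Interactions in\\ Probabilistic Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic regression (PR) tree spreads each observation over all the leaves and fits the leaf weights jointly. We ask whether this allows an interaction found in a vanishing fraction of the leaves to be used on the whole input space. We show that it does, and we determine exactly when. Consider a pure interaction of order $k$ among $p$ binary covariates, for which CART with leaf averages needs exponentially many observations. With PR weights, the same CART partition captures the whole signal above $p^{(k-1)/H}$ leaves and none of it below, where $H$ is the collision entropy of one soft split. For any fixed positive amount of smoothing, polynomially many observations also suffice for every bounded function of $k$ covariates. A similar result holds for continuous covariates and any splitting rule, provided a fixed fraction of the splits is drawn at random.
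\end{abstract}

\section{Introduction}

Regression trees are usually grown by the greedy CART rule \cite{cart}, and they predict by averaging the responses in a leaf. Several variants replace the hard assignment to a leaf by a soft one, including soft trees \cite{soft}, their Bayesian ensembles \cite{sbart}, and forests smoothed after training \cite{liu}. In probabilistic regression (PR) trees, introduced by Alkhoury et al.\ \cite{pr} and combined into ensembles in \cite{ens}, the input is perturbed by noise before it is sent down the tree, and all the weights are fitted by one linear regression. These papers use smoothing to accommodate regular functions and noisy inputs. Their consistency theorem for one tree is in fixed dimension and assumes that the diameters of the leaves tend to zero.

In high dimension the leaves cannot shrink, and guarantees for CART rely on marginal signal. It is supplied by additivity \cite{kt}, submodularity \cite{sz}, sufficient impurity decrease \cite{chi}, or a random perturbation of the design \cite{bdm}. A pure interaction, such as a product of $k\ge2$ uniform signs, has no marginal signal. Tan, Klusowski and Balasubramanian \cite{tkb} proved that CART and random forests then need $\exp(\Omega(p))$ observations, whereas globally optimal trees need $O(\log p)$. The remedies we know of change the splits, through random or multivariate splitting \cite{blum}, look-ahead \cite{gao}, or higher-order criteria \cite{blanc}.

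A deep CART tree does, however, split on all the interacting variables in a few leaves, by chance. With leaf averages, this helps only inside those leaves. In a PR tree every leaf contributes to every prediction. \emph{Can these few leaves carry the interaction for the whole space, and how large must the tree be?}

We answer this question without changing the splits. A complete PR tree with $K$ leaves spreads a binary input over effectively $K^H$ of them, where $H\in(0,1)$ depends only on the amount of smoothing. Theorem~\ref{th:parity} shows that the error on a pure interaction drops from its trivial value to zero when $K^H$ passes $p^{k-1}$. Theorem~\ref{th:junta} shows that a polynomial sample size suffices for every bounded function of $k$ covariates, with no condition on its marginal effects. The exponential barrier of \cite{tkb} is therefore removed by changing only how predictions are computed from the partition. Theorem~\ref{th:cont} treats continuous covariates.

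The upper bounds use soft covering, which goes back to Wyner \cite{wyner}. For binary codes, the threshold for $L^2$ smoothing is known to be governed by the R\'enyi entropy of order two; see \cite{pb}. A related bound for signed combinations appears in work on stabilizer rank \cite{bravyi}. In those settings all the points share the same coordinates and may be chosen freely. Here the leaves involve different variables and are selected by the data, and we need a new lower bound on the norm of a smoothed tree (Proposition~\ref{pr:cond}). The idea of coupling a CART path with a path that is symmetric in the variables is taken from \cite{tkb}.

Section~\ref{sec:pr} describes the model, the estimator and their basic properties. Section~\ref{sec:cons} gives the results for the CART partition, Section~\ref{sec:cont} extends them to continuous covariates, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

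Throughout, $\|\cdot\|$ and $\dist$ refer to $L^2$ of the law of the covariates, $|\cdot|_2$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function.

\section{Probabilistic regression trees}\label{sec:pr}
\subsection{Model}

We observe $n$ independent copies $(X_i,Y_i)$ of
\[
Y=f(X)+\xi,\qquad X\in[0,1]^p,\qquad \xi\sim\mathcal N(0,\tilde\sigma^2),
\]
where $\xi$ is independent of $X$ and $\tilde\sigma>0$. The function $f$ satisfies $|f|\le L$ and depends only on an unknown set $S$ of $k$ coordinates. We put $\bar v=\tilde\sigma^2+L^2$.

Fix $\sigma>0$, let $Z$ be standard Gaussian in $\mathbb R^p$, and define
\[
Th(x)=\E\,h(x+\sigma Z),\qquad \Psi(x;R)=T\1_R(x).
\]
The PR trees built on a tree $\cT$ form the linear space
\[
V(\cT)=\Big\{\sum_{R\text{ leaf}}\gamma_R\Psi(\cdot\,;R)\Big\}=\{Th:\ h\text{ is constant on each leaf of }\cT\}.
\]
Except in Section~\ref{sec:cont}, we use the design of \cite{tkb}.

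\begin{assumption}\label{as:bin}
$X$ is uniform on $\{0,1\}^p$.
\end{assumption}

All split points are then equal to $1/2$, and we recode the covariates as $\pm1$. A \emph{cell} of depth $d$ is obtained by fixing $d$ variables; the others are \emph{free}. We write $|A|$ for the probability of a set $A$. The operator $T$ averages over independent sign flips of probability $\eta=\Phi(-1/(2\sigma))$. Set
\[
\rho=1-2\eta,\qquad \theta=\eta^2+(1-\eta)^2=\frac{1+\rho^2}{2},\qquad H=-\log_2\theta\in(0,1).
\]
Thus $H$ is the collision entropy of one soft split. The functions $\chi_J(x)=\prod_{j\in J}x_j$ form an orthonormal basis, and $T\chi_J=\rho^{|J|}\chi_J$.

Each split divides $\Psi(x;\cdot)$ in the proportions $\eta$ and $1-\eta$. The nodes $B$ of depth $d$ of a complete tree therefore satisfy
\begin{equation}\label{eq:coll}
\sum_B\Psi(x;B)^2=\theta^d\quad\text{for every }x,\qquad \|\Psi(\cdot\,;B)\|^2=(\theta/2)^d .
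\end{equation}

\subsection{Estimation and algorithm}

Write $i\in A$ for $X_i\in A$, and let $\bar X_{A,j}$ be the empirical mean of variable $j$ in $A$. Let $e_{A,j}\in\mathbb R^n$ be the unit vector proportional to $(\1_A(X_i)(X_{ij}-\bar X_{A,j}))_i$, or zero if that vector vanishes. With $y=(Y_i)_i$, the CART gain is
\[
\Delta(A,j)=\langle y,e_{A,j}\rangle^2 .
\]
The estimator is computed in two steps.
\begin{enumerate}
\item Split every node $A$ of depth less than $D$ on the free variable that maximizes $\Delta(A,j)$. Ties are broken by independent uniform priorities attached to the pairs $(A,j)$. This gives a tree $\cT$ with $K=2^D$ leaves.
\item Compute the least squares fit in $V(\cT)$. We call it $\hat f$ if the same sample is used, and $\hat f'$ if an independent sample of size $n$ is used.
\end{enumerate}
The implementation in \cite{ens} keeps the three best variables for $\Delta$ and compares them by their PR loss. Step 1 is the version that keeps only the best one.

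\begin{assumption}\label{as:n}
The quantities $k,L,\tilde\sigma,\sigma$ and $\delta>0$ are fixed, $p\to\infty$, and $Kp^\delta\le n\le p^{1/\delta}$.
\end{assumption}

The constant $\delta$ may be arbitrarily small. Note that $D=O(\log p)$, so every leaf leaves almost all the variables free.

\subsection{Basic properties}

The first property says that smoothing averages out what happens independently in different nodes. It does not require Assumption~\ref{as:bin}.

\begin{proposition}\label{pr:cover}
Let $B$ range over a fixed finite partition. Let $h_B$ be independent random functions such that $h_B$ vanishes outside $B$ and $\E h_B(u)^2\le M$ for every $u$. Then $h=\sum_Bh_B$ satisfies, for every $x$,
\[
\operatorname{Var}(Th(x))\le M\sum_B\Psi(x;B)^2 .
\]
\end{proposition}
\begin{proof}
By Cauchy--Schwarz, $(Th_B(x))^2\le\Psi(x;B)\,T(h_B^2)(x)$. The expectation of the right side is at most $M\Psi(x;B)^2$, and the variances add.
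\end{proof}

The converse requires more care, because weights of both signs can cancel. Given two leaves, call a variable a \emph{coincidence} if it is split on both of their paths strictly below their last common ancestor. The \emph{overlap} $\omega(\cT)$ is the largest number of coincidences of two distinct leaves.

\begin{proposition}\label{pr:cond}
Under Assumption~\ref{as:bin}, let $\cT$ be any complete tree of depth $D$ and overlap $\omega$. If $h$ is constant on the leaves, then
\[
\|Th\|^2\ge\rho^{2(\omega+1)}\,\theta^D\,\|h\|^2 .
\]
\end{proposition}

By \eqref{eq:coll}, the ratio $\theta^D$ is attained by the indicator of a leaf. The degree of $h$ alone would only give the exponentially smaller factor $\rho^{2D}$.

\begin{proof}
The Fourier coefficients of $h$ are
\[
\hat h(J)=2^{-D}\sum_{R\text{ fixes }J}h(R)\chi_J(R).
\]
Call $J$ visible if some leaf $R$ fixes all of $J$. Suppose that $J$ is visible and $|J|>\omega$. Let $J_1$ consist of the last $\omega+1$ elements of $J$ to be split on the path to $R$, and let $B$ be the node at which the first of these is split.

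Every leaf $R'$ that fixes $J_1$ lies in $B$. Otherwise the last common ancestor of $R$ and $R'$ would be strictly above $B$, and all $\omega+1$ elements of $J_1$ would be coincidences. Consequently, for every set $J_0$ of variables fixed by $B$,
\[
\hat h(J_0\cup J_1)=\chi_{J_0}(B)\,\hat h(J_1).
\]
Moreover, starting from any such $J_0\cup J_1$ and any leaf that fixes it, the construction returns the same pair $(J_1,B)$. The families $\{J_0\cup J_1\}_{J_0}$ therefore partition the visible sets of size larger than $\omega$. If $B$ has depth $t$, summing over its family gives
\[
\sum_J\rho^{2|J|}\hat h(J)^2=\rho^{2(\omega+1)}(1+\rho^2)^t\,\hat h(J_1)^2=\rho^{2(\omega+1)}\theta^t\sum_J\hat h(J)^2 .
\]
Here $\theta^t\ge\theta^D$. Sets of size at most $\omega$ have $\rho^{2|J|}\ge\rho^{2(\omega+1)}$, and Parseval's identity concludes the proof.
\end{proof}

The next two propositions are proved in Appendix~\ref{app:tech}. The first shows that the factor $\rho^{2(\omega+1)}$ is $p^{-o(1)}$ for CART. The second reduces estimation to approximation. In both, $\cT$ is the tree of Step 1.

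\begin{proposition}\label{pr:overlap}
Under Assumptions~\ref{as:bin} and \ref{as:n}, $\omega(\cT)/\log p\to0$ in probability.
\end{proposition}

\begin{proposition}\label{pr:est}
Under Assumptions~\ref{as:bin} and \ref{as:n}, let $g^*$ be the orthogonal projection of $f$ on $V(\cT)$. Then $\|\hat f'-g^*\|\to0$ in probability. If $n\ge K^2p^\delta$, then also $\|\hat f-g^*\|\to0$ in probability.
\end{proposition}

\section{Consistency in high dimension}\label{sec:cons}
\subsection{Pure interactions}

Our main result concerns $f=\chi_S$, for which the zero predictor has error $\|f\|=1$.

\begin{theorem}\label{th:parity}
Suppose that Assumptions~\ref{as:bin} and \ref{as:n} hold, and that $f=\chi_S$ with $k\ge2$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $K\ge p^{(k-1)/H+\delta}$, then $\dist(f,V(\cT))\to0$.
\item[(b)] If $K\le p^{(k-1)/H-\delta}$, then $\dist(f,V(\cT))\to1$.
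\end{enumerate}
The same limits hold for $\|\hat f'-f\|$, and for $\|\hat f-f\|$ when $n\ge K^2p^\delta$.
\end{theorem}

Part (a) is proved in Appendix~\ref{app:parity}, and the last sentence follows from Proposition~\ref{pr:est}.

\begin{proof}[Proof of (b)]
Let $\mathcal A$ be the union of the leaves that fix all of $S$, and let $U$ be an independent uniform point. Suppose that $U\in\mathcal A$, and that $j$ is the last variable of $S$ split on its path. In the tree grown with $j$ forbidden, the leaf of $U$ then fixes $S\setminus\{j\}$.

For each $j\in S$, the other $p-1$ columns of the design are independent, uniform, and jointly independent of $y$. By symmetry, the variables fixed by that leaf form a uniform $D$-subset of these columns. Hence
\begin{equation}\label{eq:found}
\E|\mathcal A|\le k\Big(\frac D{p-1}\Big)^{k-1}.
\end{equation}
The function $\chi_S$ has mean zero on every leaf outside $\mathcal A$. For $h$ constant on the leaves, Proposition~\ref{pr:cond} thus gives
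\begin{equation}\label{eq:corr}
\langle Th,\chi_S\rangle^2=\rho^{2k}\langle h,\1_{\mathcal A}\chi_S\rangle^2\le|\mathcal A|\,\|h\|^2\le\rho^{-2(\omega+1)}K^H|\mathcal A|\,\|Th\|^2 .
\end{equation}
Therefore $\|g^*\|^2\le\rho^{-2(\omega+1)}K^H|\mathcal A|$. Since $K^H\le p^{k-1-\delta H}$, this tends to zero in probability by \eqref{eq:found} and Proposition~\ref{pr:overlap}.
\end{proof}

For $\hat f'$, the theorem also identifies the exponent of the sample size. Any exponent larger than $(k-1)/H$ suffices for a suitable depth. If $n\le p^{(k-1)/H}$, no depth allowed by Assumption~\ref{as:n} works, whatever the weights. Table~\ref{tab} gives numerical values in the range of $\sigma$ searched in \cite{ens}, which extends to twice the standard deviation of a covariate.

\begin{table}[h]\centering
\caption{Threshold exponent $1/H$ for the product of two covariates.}\label{tab}
\begin{tabular}{c|cccc}
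$\sigma$&$1/4$&$1/2$&$3/4$&$1$\\\hline
$H$&0.066&0.448&0.684&0.803\\
$1/H$&15.2&2.23&1.46&1.25
\end{tabular}
\end{table}

The exponent diverges as $\sigma\to0$. As $\sigma\to\infty$ it tends to $k-1$, which is the exponent obtained for neural networks trained by sign-SGD in \cite{kou}. By Bessel's inequality, a linear space chosen in advance needs dimension of order $p^k$ to approximate all the $\chi_S$. A PR tree needs fewer leaves than this as soon as $H>1-1/k$.

\begin{remark}
Both smoothing and refitting are needed. Without smoothing, any weights have squared error at least $1-|\mathcal A|$, which tends to $1$ by \eqref{eq:found}. With smoothing but bounded weights, the first inequality in \eqref{eq:corr} shows that the fit is asymptotically orthogonal to $f$.
\end{remark}

\subsection{General sparse functions}

For a general $f$, the relevant variables no longer behave like the irrelevant ones, even when they have no marginal effect on the mean. Appendix~\ref{app:junta} therefore uses a different argument, based on the Gaussian noise.

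\begin{theorem}\label{th:junta}
Suppose that Assumptions~\ref{as:bin} and \ref{as:n} hold, and put $\lambda=3k(1+L^2/\tilde\sigma^2)$. If $K\ge p^{3+\lambda/H}$, then
\[
\sup_f\ \E\,\dist(f,V(\cT))^2\longrightarrow0,
\]
where the supremum is over all functions of $k$ covariates bounded by $L$. Consequently $\|\hat f'-f\|\to0$ in probability, and the same holds for $\hat f$ when $n\ge K^2p^\delta$.
\end{theorem}

\section{Extension to continuous covariates}\label{sec:cont}

Let $X$ now have any distribution on $[0,1]^p$, and grow a tree of depth $D$ on $\mathbb R^p$ level by level. At each node, independently and with probability $\alpha>0$, the variable and the split point are drawn uniformly from $\{1,\dots,p\}\times[0,1]$. One child may then be empty. The other nodes are split by any rule that depends on the data and on the draws made up to the current level. This includes the PR splitting criterion of \cite{pr,ens}. The randomization is similar to the random-split condition of \cite{wa}.

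\begin{theorem}\label{th:cont}
Let $f(x)=F(x_S)$ for a fixed continuous function $F$, let $\alpha$ be fixed, and put $\eta_1=\Phi(-1/\sigma)$. If Assumption~\ref{as:n} holds and $D\ge(k+\delta)\log p/(\alpha\eta_1)$, then $\E\,\dist(f,V(\cT))^2\to0$. Moreover, the mean squared error of $\hat f'$ truncated to $[-L,L]$ tends to zero.
\end{theorem}

\begin{proof}
Take $S=\{1,\dots,k\}$. If a signed measure on $[0,1]$ annihilates $\Phi((\cdot-a)/\sigma)$ for all $a\in[0,1]$, its convolution with the Gaussian density vanishes on $(0,1)$. By analyticity the convolution vanishes everywhere, so the measure is zero. These functions thus have dense span in $C([0,1])$, and their tensor products have dense span in $C([0,1]^k)$.

Fix $\epsilon>0$. Replacing point masses by narrow densities, we find a bounded function $c$, independent of $p$, such that
\[
\tilde f(u)=\int_{[0,1]^k}c(a)\prod_{j\le k}\1\{u_j>a_j\}\,da
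\qquad\text{satisfies}\qquad \sup_{[0,1]^p}|T\tilde f-f|\le\epsilon .
\]
Let $d=D-k$. If the last $k$ splits on the path of $u$ are all random and equal to $(1,a_1),\dots,(k,a_k)$, set
\[
h(u)=(p/\alpha)^k\,c(a)\prod_{j\le k}\1\{u_j>a_j\}.
\]
Otherwise set $h(u)=0$. Then $h$ is constant on the leaves. Given the nodes of depth $d$, its restrictions to these nodes are independent, with $\E h(u)=\tilde f(u)$ and $\E h(u)^2\le(p/\alpha)^k\|c\|_\infty^2$.

A split never increases $\sum_B\Psi(x;B)^2$. For $x\in[0,1]^p$, a random split on a variable not yet used on the path multiplies the corresponding term by at most $1-2\eta_1(1-\eta_1)$. Such a split has conditional probability at least $\alpha(1-D/p)$. For large $p$, the expected sum at depth $d$ is therefore at most $(1-\alpha\eta_1)^d$. Proposition~\ref{pr:cover} yields
\[
\E\|Th-f\|^2\le\epsilon^2+(p/\alpha)^k\|c\|_\infty^2(1-\alpha\eta_1)^{D-k}=\epsilon^2+O(p^{-\delta}).
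\]
This proves the first claim. By \cite[Theorem 11.3]{gkkw}, truncated least squares in a fixed space $V$ of dimension at most $K$ has mean squared error at most $8\dist(f,V)^2+O(\bar vK\log n/n)$. Applying this conditionally on $\cT$ proves the second.
\end{proof}

\section{Conclusion}\label{sec:concl}

Soft assignment with jointly fitted weights lets a tree use everywhere what it has found in a few leaves. For the CART partition, this turns an exponential sample size into a polynomial one. For pure interactions, the exponent is determined by the collision entropy of a soft split.

Three questions remain open. We do not know the best exponent in Theorem~\ref{th:junta}, or whether the condition $n\ge K^2p^\delta$ is needed when a single sample is used. We also do not know whether the PR splitting criterion succeeds without the random splits of Section~\ref{sec:cont}, since it couples the decisions made in different nodes.

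\appendix

\section{Technical lemmas}\label{app:tech}

Assumptions~\ref{as:bin} and \ref{as:n} are in force, $p$ is large, and all estimates are uniform in $f$. Put $\ell=\log^2p$ and $\tau=\sqrt{2\log p}$. For a cell $A$, let $N_A$ be its number of observations and let $m_A=n|A|$. Let $\mu_A$ and $v_A\in[\tilde\sigma^2,\bar v]$ be the mean and variance of $Y$ given $X\in A$. For a free variable $j$, define
\[
\zeta(A,j)=(v_Am_A)^{-1/2}\sum_{i\in A}X_{ij}(Y_i-\mu_A).
\]

\subsection{Uniform control of the gains}

\begin{lemma}\label{lem:E}
Fix $\epsilon\in(0,1/20]$. There is an event $\cE$, with $\P(\cE^c)$ smaller than any power of $1/p$, on which $\max_i|Y_i|\le\ell$ and the following hold uniformly over cells $A$ of depth at most $D$ and free variables $j$.
\begin{enumerate}
\item[(E1)] $N_A-m_A$ and $\sum_{i\in A}\chi_J(X_i)$ are $O(\ell\sqrt{m_A})$, for every set $J$ of one, two or three free variables.
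\item[(E2)] $\sum_{i\in A}(Y_i-\mu_A)$ and $\sum_{i\in A}(Y_i-\mu_A)^2-v_Am_A$ are $O(\ell\sqrt{m_A})$, and $\zeta(A,j)-\E\zeta(A,j)=O(\ell)$.
\item[(E3)] $\sqrt{\Delta(A,j)/v_A}=(1+o(1))|\zeta(A,j)|+o(1)$.
\item[(E4)] Any maximizer $j$ of $\Delta(A,\cdot)$ has $|\zeta(A,j)|\ge(1-\epsilon)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $m_A\ge p^\delta$, Bernstein's inequality shows that each bound in (E1) and (E2) fails with probability $e^{-\Omega(\ell^2)}$. The same is true of $\max_i|Y_i|\le\ell$. There are only $e^{O(\ell)}$ such bounds.

For (E3), write
\[
\sqrt{\Delta(A,j)}=\frac{\big|\sum_{i\in A}X_{ij}(Y_i-\mu_A)-\bar X_{A,j}\sum_{i\in A}(Y_i-\mu_A)\big|}{\sqrt{N_A(1-\bar X_{A,j}^2)}} .
\]
The second term of the numerator is $O(\ell^2)$, and the denominator is $(1+o(1))\sqrt{m_A}$.

For (E4) we use Kolmogorov's lower bound \cite[Lemma 8.1]{lt}: a Rademacher sum with coefficients $a_i$ and variance one exceeds $t$ with probability at least $e^{-(1+o(1))t^2/2}$, provided $t\to\infty$ and $t\max_i|a_i|\to0$.

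Fix $A$, and condition on $y$ and on the columns fixed by $A$. We may assume that $\max_i|Y_i|\le\ell$ and that the bound on the sum of squares in (E2) holds. The $\zeta(A,j)$ with $j\notin S$ free are then independent Rademacher sums, with variance $1+o(1)$ and coefficients $O(\ell p^{-\delta/2})$. Each exceeds $(1-\epsilon/2)\tau$ with probability at least $p^{-(1-\epsilon/2)^2-o(1)}$. The probability that none does is at most $\exp(-p^{\epsilon/2})$. A union bound over $A$ and (E3) give (E4).
\end{proof}

\subsection{Proof of Proposition~\ref{pr:overlap}}

Fix $\epsilon'>0$ and let $r=\lceil\epsilon'\log p\rceil$. Choose $\epsilon$ in Lemma~\ref{lem:E} so that $4\epsilon D\le r/2$. A \emph{fork} is the union of two root-to-leaf paths of length $D$, with a split variable $j_A$ specified at each of its $M\le2D$ internal nodes $A$.

Fix a fork, and discard the at most $2k$ nodes with $j_A\in S$. For each of the remaining $M'\ge M-2k$ nodes, set
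\[
g_A(X,Y)=(v_A|A|)^{-1/2}\,\1_A(X)\,X_{j_A}(Y-\mu_A)\,\1\{|Y|\le\ell\}.
\]
These variables are centered and have variance at most one. They are also orthogonal. Indeed, two nodes are disjoint or nested, and if $A'\subsetneq A$, flipping $X_{j_{A'}}$ changes the sign of $g_Ag_{A'}$.

If $\cE$ holds and the fork occurs in $\cT$, then (E4) gives, for some choice of signs,
\[
n^{-1/2}\sum_{i}\sum_A\pm g_A(X_i,Y_i)\ge(1-\epsilon)M'\tau .
\]
For fixed signs, the left side has variance at most $M'$, and its $n$ independent terms are $O(p^{-\delta/2}\log^3p)$. By Bernstein's inequality and a union bound over the signs, the event has probability at most $4^Dp^{-(1-2\epsilon)(M-2k)}$.

We now count forks with at least $r$ coincidences. There are at most $4^D$ choices for the directions of the two paths, and these determine $M$. There are at most $2^DD^r$ ways to choose $r$ nodes on the second branch and the nodes of the first branch whose variables they repeat. The other variables can be chosen in at most $p^{M-r}$ ways. Therefore
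\[
\P(\omega(\cT)\ge r,\ \cE)\le32^Dp^{2k+4\epsilon D}(D/p)^r\le p^{O(1)}(D/\sqrt p)^r\longrightarrow0 .\qquad\square
\]

\subsection{Proof of Proposition~\ref{pr:est}}

By Proposition~\ref{pr:overlap}, we may work on the event $\kappa:=\rho^{-2(\omega+1)}\le p^{\delta/4}$. Let $\psi(x)=(\Psi(x;R))_R$, let $G$ be its population Gram matrix, and let $z=G^{-1/2}\psi$. Proposition~\ref{pr:cond} and \eqref{eq:coll} give
\[
\lambda_{\min}(G)\ge\frac{\theta^D}{\kappa K},\qquad |z(x)|_2^2\le\kappa K .
\]
In the orthonormal basis $z$, the projection $g^*$ has coefficients $b=\langle z,f\rangle$, with $|b|_2\le L$. The least squares fit has coefficients $\hat M^{-1}\hat b$, where $\hat M$ and $\hat b$ are the empirical means of $zz^\top$ and $zY$. It suffices to show that $\hat M-I\to0$ in operator norm and $|\hat b-b|_2\to0$.

For an independent sample we condition on $\cT$ and argue as in \cite{cdl}. We have $\E|\hat b-b|_2^2\le\kappa K\bar v/n\to0$. The matrix Chernoff inequality \cite{tropp} gives, for $0<t<1$,
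\[
\P(\|\hat M-I\|_{\rm op}>t)\le2K\exp\Big(-\frac{t^2n}{3\kappa K}\Big)\longrightarrow0 .
\]

For the same sample, write $\Psi_R=\Psi(\cdot\,;R)$ and note that $\Psi_R^2\le\theta^D$. We apply Bernstein's inequality simultaneously to all $e^{O(\ell)}$ pairs of cells of depth $D$. With probability tending to one, the empirical means of $\Psi_R\Psi_{R'}$ and $\Psi_RY$ differ from their expectations by, respectively,
\[
O(\ell^2)\Big(\frac{\|\Psi_R\Psi_{R'}\|}{\sqrt n}+\frac{\theta^D}n\Big)
\qquad\text{and}\qquad
O(\ell^2)\Big(\frac{\|\Psi_R\|}{\sqrt n}+\frac{\theta^{D/2}}n\Big).
\]
By \eqref{eq:coll}, the leaves satisfy $\sum_{R,R'}\|\Psi_R\Psi_{R'}\|^2=\theta^{2D}$ and $\sum_R\|\Psi_R\|^2=\theta^D$. Summing squares and using the bound on $\lambda_{\min}(G)$, we get
\[
\|\hat M-I\|_{\rm op}=O(\ell^2\kappa)\Big(\frac K{\sqrt n}+\frac{K^2}n\Big),\qquad|\hat b-b|_2=O\Big(\ell^2\sqrt{\kappa K/n}\Big).
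\]
Both tend to zero when $n\ge K^2p^\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{th:parity}(a)}\label{app:parity}

Take $S=\{1,\dots,k\}$, and $\epsilon=1/20$ in Lemma~\ref{lem:E}. Every cell that leaves a variable of $S$ free has $\mu_A=0$ and $v_A=v:=1+\tilde\sigma^2$. Set
\[
d=D-k,\qquad\pi_0=p^{-(k-1)-\delta H/2},\qquad\text{so that }\ \theta^d/\pi_0\to0 .
\]

Let $\cT_0$ be the CART tree grown with the variables of $S$ forbidden. Let $\cG$ be generated by $y$, the values $\chi_S(X_i)$, the columns outside $S$, and the priorities. Then $\cT_0$ is $\cG$-measurable. Given $\cG$, the vectors $(X_{i1},\dots,X_{i,k-1})$ are independent and uniform, and they determine the $X_{ik}$. In particular, each single column in $S$ consists of independent uniform signs.

Let $\cE_0$ be the event that $\max_i|Y_i|\le\ell$ and that the bound on the sum of squares in (E2) holds for all cells leaving $S$ entirely free. Then $\cE_0\in\cG$ and $\cE\subset\cE_0$.

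Fix $s\in\{\pm1\}^k$. For a node $B$ of depth $d$ of $\cT_0$, define two events.
\begin{itemize}
\item $I_B$: CART started from $B$, with all free variables allowed, has $B\cap\{x_S=s\}$ as a node, and $|\zeta(B,j)|\le1.2\tau$ for all $j\in S$.
\item $O_B$: $|\sum_{i\in A\setminus B}X_{ij}Y_i|\le0.05\,\tau\sqrt{vm_A}$ for all $j\in S$ and all proper ancestors $A$ of $B$ in $\cT_0$.
\end{itemize}
Given $\cG$, the first event depends on the observations inside $B$ and the second on those outside. Hence the $I_B$ are conditionally independent, and $I_B$ is conditionally independent of $O_B$. Write $\pi_B=\P(I_B\mid\cG)$, and call $B$ \emph{good} if $\pi_B\ge\pi_0$.

\subsection{Most nodes are good}

Let $B$ be the node of depth $d$ of $\cT_0$ that contains an independent uniform point $U$. We construct a measure under which $I_B$ is likely. Choose $\beta\in(1,1.1]$ with $(k-1)\beta^2<k-1+\delta H/3$. Let $C_t=\{x:x_1=s_1,\dots,x_t=s_t\}$ and
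\[
q(x)=\beta\sum_{j=1}^{k-1}2^{(j-1)/2}\,\1_{C_{j-1}}(x)\,x_j .
\]
The terms are centered and orthogonal, so $\|q\|^2=(k-1)\beta^2$. Put $a_i=Y_i\1\{|Y_i|\le\ell\}/\sqrt{vm_B}$, and define $d\Q=\Lambda\,d\P$ by
\[
\Lambda=\prod_{i\in B}\big(1+\tau a_iq(X_i)\big).
\]
The factors are $1+o(1)$ uniformly, and $\E[\Lambda\mid\cG,U]=1$. Thus $\Q$ and $\P$ agree on $\sigma(\cG,U)$, and the observations remain conditionally independent under $\Q$. On $\cE_0$ we have $\sum_{i\in B}a_i^2=1+o(1)$.

\paragraph{Cost of the change of measure.} We use $(1+z)\log(1+z)=z+z^2/2+O(|z|^3)$. On $\cE_0$, the conditional mean of $\log\Lambda$ under $\Q$ is then $(\|q\|^2+o(1))\log p$, and its conditional variance is $O(\log p)$. Hence
\begin{equation}\label{eq:cost}
\Q\big(\Lambda\le1/(2\pi_0)\big)\to1,\qquad \Q(\cE^c)\le o(1)+\P(\cE^c)/(2\pi_0)\to0 .
\end{equation}

\paragraph{Variables in $S$.} Let $0\le t\le k-2$ and $t<j\le k$. On $\cE_0$,
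\[
\zeta(B\cap C_t,j)=2^{t/2}\sum_{i\in B}a_i\1_{C_t}(X_i)X_{ij},
\]
which has conditional variance $O(1)$ under $\Q$. For $j<k$, the function $\1_{C_t}x_j$ is centered and $\langle q,\1_{C_t}x_j\rangle=\beta2^{-(j-1)/2}$.

For $j=k$, write $X_{ik}=\chi_S(X_i)X_{i1}\cdots X_{i,k-1}$. The function $\1_{C_t}x_1\cdots x_{k-1}$ is centered, and its inner product with $q$ is $\pm\beta2^{-(k-2)/2}$, because only the last term of $q$ contributes. By Chebyshev's inequality, with $\Q$-probability tending to one,
\begin{equation}\label{eq:drift}
\begin{aligned}
\zeta(B\cap C_t,j)&=\big(\beta2^{-(j-1-t)/2}+o(1)\big)\tau\qquad(t<j<k),\\
|\zeta(B\cap C_t,k)|&\le\big(\beta2^{-(k-2-t)/2}+o(1)\big)\tau .
\end{aligned}
\end{equation}

\paragraph{Variables outside $S$.} Fix $j\notin S$. Define $B^{(j)}$ and $\Lambda^{(j)}$ like $B$ and $\Lambda$, but with $j$ also forbidden. They equal $B$ and $\Lambda$ whenever $j$ is free in $B$. They do not depend on column $j$, which is independent of everything else, and $\E\Lambda^{(j)}=1$.

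Condition on everything except column $j$. Then $\zeta(B^{(j)}\cap C_t,j)$ is a Rademacher sum, whose variance is $1+o(1)$ when the sum of squares in that cell satisfies (E2). Hoeffding's inequality gives, for fixed $b>1$,
\begin{equation}\label{eq:loo}
\Q\big(\cE,\ j\text{ is free in }B,\ |\zeta(B\cap C_t,j)|>b\tau\big)\le2p^{-b^2+o(1)} .
\end{equation}
We take $b=(1+\beta)/2$. The sum of these bounds over $j$ and $t$ tends to zero.

\paragraph{The path below $B$.} By \eqref{eq:cost}--\eqref{eq:loo} and (E3), the following holds with $\Q$-probability tending to one. For $t<k-2$, CART splits $B\cap C_t$ on variable $t+1$, and it splits $B\cap C_{k-2}$ on $k-1$ or $k$. In either child $A$ of the latter cell, the remaining variable $j\in S$ has $|\E\zeta(A,j)|=\sqrt{m_A/v}\gg\ell$, while the other free variables have mean zero. So $j$ is selected, by (E2) and (E3). Finally, \eqref{eq:drift} with $t=0$ gives $|\zeta(B,j)|\le1.2\tau$ on $S$.

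Thus $\Q(I_B)\to1$. Since
\[
\pi_B\ge2\pi_0\,\Q\big(I_B,\ \Lambda\le1/(2\pi_0)\ \big|\ \cG,U\big),
\]
we obtain $\P(\pi_B<\pi_0)\to0$. In other words, the union $\mathcal N$ of the nodes that are not good satisfies $\E|\mathcal N|\to0$.

\subsection{From $\cT_0$ to $\cT$}

Let $B$ again be any node of depth $d$ of $\cT_0$. On $I_B\cap O_B$, every proper ancestor $A$ of $B$ and every $j\in S$ satisfy
\[
|\zeta(A,j)|\le\big(1.2/\sqrt2+0.05\big)\tau<0.9\,\tau .
\]
On $\cE$, property (E4) prevents such a variable from being selected in $A$. By induction from the root, $B$ is a node of $\cT$. So $B\cap\{x_S=s\}$ is a leaf of $\cT$ on $\cE\cap I_B\cap O_B$.

Moreover, on $\cE_0$, Hoeffding's inequality gives $\max_B\P(O_B^c\mid\cG)\le2kd\,p^{-1/500}\to0$.

\subsection{End of the proof}

Define
\[
W_s=\sum_{B\text{ good}}\frac{\1\{I_B\}}{\pi_B}\1_B,\qquad
W_s'=\sum_{B\text{ good}}\frac{\1\{I_B\cap O_B\}}{\pi_B}\1_B .
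\]
We have $\E[W_s\mid\cG]=1-\1_{\mathcal N}$. Proposition~\ref{pr:cover} and \eqref{eq:coll}, applied given $\cG$, yield
\[
\E\|TW_s-1\|^2\le\theta^d/\pi_0+\E|\mathcal N|\longrightarrow0 .
\]
On $\cE_0$, conditional independence of $I_B$ and $O_B$ gives $\E[\int(W_s-W_s')\mid\cG]=o(1)$, where the integral is over the uniform measure. Since $0\le TW_s'\le TW_s$, considering separately the cases $TW_s'\ge1$ and $TW_s'<1$ shows that
\[
(TW_s'-1)^2\le(TW_s-1)^2+|TW_s-1|+T(W_s-W_s').
\]
Hence $\|TW_s'-1\|\to0$ in probability, for each of the $2^k$ vectors $s$.

Finally, let
\[
h(u)=\rho^{-k}\sum_s\chi_S(s)\,\1\{u_S=s\}\,W_s'(u).
\]
On $\cE$, this function is constant on the leaves of $\cT$. As $W_s'$ does not depend on $u_S$, we have $Th=\rho^{-k}\sum_s\chi_S(s)\,(T\1\{u_S=s\})\,(TW_s')$. Replacing every $TW_s'$ by $1$ gives exactly $\chi_S$. Therefore
\[
\|Th-\chi_S\|\le\rho^{-k}\sum_s\|TW_s'-1\|\longrightarrow0\quad\text{in probability.}\qquad\square
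\]

\section{Proof of Theorem~\ref{th:junta}}\label{app:junta}

Let $d=\lceil(\lambda/H)\log_2p\rceil$ and $\pi_0=p^{-0.9\lambda}$, so that $\theta^d/\pi_0\to0$. For large $p$ we have $d+k+1\le D$, and every cell of depth at most $d+k+1$ has $m_A\ge p^3$.

For a cell $A$, let $E_A\subset\mathbb R^n$ be the space of vectors that vanish outside $A$ and are affine functions of $X_i$ on $A$. Let $\cG$ be generated by the design, the priorities, the tree $\cT$ down to depth $d$, and the projections of $y$ on $E_B$ for its nodes $B$ of depth $d$.

For any fixed tree of depth $d$, all the vectors $e_{A,j}$ at its nodes belong to $\bigoplus_BE_B$. Given the design and the priorities, the event that CART produces this tree thus depends only on the projection of $y$ on that space. It follows that, given $\cG$, the components $\xi_B$ of the noise that are supported in $B$ and orthogonal to $E_B$ are independent centered isotropic Gaussian vectors of variance $\tilde\sigma^2$. The split variable of each $B$ is $\cG$-measurable, and so are its children.

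For a child $B'$ of $B$ and $s\in\{\pm1\}^S$ compatible with $B'$, define two events. Given $\cG$, both depend only on $\xi_B$.
\begin{itemize}
\item $I_{B',s}$: the cell $B'\cap\{x_S=s\}$ is a node of $\cT$.
\item $\Omega_{B'}$: $\Delta(A,j)\le2.2\,\bar v\log p$ for every free $j\notin S$ and every cell $A$ obtained from $B'$ by fixing a possibly empty set of variables of $S$.
\end{itemize}
Call $B'$ \emph{good} if the design satisfies (E1) and $\P(\Omega_{B'}\mid\cG)\ge1/2$.

Apply the argument for \eqref{eq:loo}, with $\Lambda=1$, to the node $B'$ of $\cT$ of depth $d+1$ that contains a uniform point. Together with (E3), it gives $\P(\cE\cap\Omega_{B'}^c)\le3^kp\cdot p^{-1.1+o(1)}\to0$. So the union $\mathcal N$ of the nodes of depth $d+1$ that are not good satisfies $\E|\mathcal N|\to0$.

\subsection{Lower bound on $\P(I_{B',s}\mid\cG)$}

We show that this probability is at least $\pi_0$ when $B'$ is good. This is trivial if $B'$ fixes all of $S$. Otherwise, take a response vector in $\Omega_{B'}$. We move it into $I_{B',s}$ by successive shifts.

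Put $c^2=2.5\,\bar v\log p$, $A_0=B$ and $A_1=B'$, and let $j_0$ be the split variable of $B$. Suppose that $A_t$ is a child of $A_{t-1}$ through the variable $j_{t-1}$, and that it has a free variable in $S$. Let $r_t$ be the smallest one. Define
\[
w_t=c\,m_{A_t}^{-1/2}\big(\1_{A_{t-1}}(X_i)\,X_{i,j_{t-1}}X_{i,r_t}\big)_i ,
\]
and let $q_t$ be $w_t$ minus its projection on $E_{A_{t-1}}$.

Write $m=m_{A_{t-1}}\ge p^3$. The constant and the free variables, restricted to $A_{t-1}$, span $E_{A_{t-1}}$. By (E1), their Gram matrix differs from $mI$ by $O(p\ell\sqrt m)=o(m)$ in operator norm, and their inner products with $w_t$ are $O(c\ell)$. Hence $|q_t-w_t|_2^2=O(pc^2\ell^2/m)=o(1)$. Using (E1) again, we get
\begin{equation}\label{eq:shift}
|q_t|_2^2\le(2+o(1))c^2,\qquad|\langle q_t,e_{A_t,r_t}\rangle|=(1+o(1))c,\qquad\langle q_t,e_{A,j}\rangle=o(1),
\end{equation}
the last for every pair $(A,j)$ in the definition of $\Omega_{B'}$. Indeed, on each of the at most $2^k$ cells $B'\cap\{x_S=s'\}$, the vector $w_t$ is a constant of size $O(c/\sqrt m)$, and the entries of $e_{A,j}$ sum to $O(\ell)$.

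Add $\pm q_t$ to the current response vector, with the sign chosen so that $\Delta(A_t,r_t)\ge(1-o(1))c^2$. No gain at $A_{t-1}$ or at its ancestors changes, because $q_t$ is supported in $A_{t-1}$ and orthogonal to $E_{A_{t-1}}$. By \eqref{eq:shift}, the gains of the variables outside $S$ at $A_t$ stay below $(2.2+o(1))\bar v\log p$. So CART now splits $A_t$ on some $j_t\in S$. Set $A_{t+1}=A_t\cap\{x_{j_t}=s_{j_t}\}$ and continue.

After at most $k$ steps, the shifted vector $y+q$ lies in $I_{B',s}$, where $q=\sum_t\pm q_t$. The shift $q$ is supported in $B$ and orthogonal to $E_B$. The $q_t$ are mutually orthogonal, since $q_t$ is affine on $A_t$, and hence on $A_{t'-1}$ for $t'>t$. Therefore
\[
\frac{|q|_2^2}{2\tilde\sigma^2}\le\big(2.5+o(1)\big)\frac{k\bar v}{\tilde\sigma^2}\log p=\Big(\frac{5\lambda}6+o(1)\Big)\log p .
\]

Given $\cG$, the shift is determined by the signs and the variables $j_t$, so it takes at most $N=(2k)^k$ values. As $B'$ is good, one of these values satisfies $\P(y+q\in I_{B',s}\mid\cG)\ge1/(2N)$. For that value, the Gaussian change of variables gives
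\[
\P(I_{B',s}\mid\cG)=\E\Big[\1\{y+q\in I_{B',s}\}\exp\Big(-\frac{\langle\xi_B,q\rangle}{\tilde\sigma^2}-\frac{|q|_2^2}{2\tilde\sigma^2}\Big)\Bigm|\cG\Big].
\]
Restrict the expectation to $\langle\xi_B,q\rangle\le t_0\tilde\sigma|q|_2$, where $\Phi(-t_0)=1/(4N)$. This yields
\[
\P(I_{B',s}\mid\cG)\ge\frac1{4N}\exp\Big(-\frac{t_0|q|_2}{\tilde\sigma}-\frac{|q|_2^2}{2\tilde\sigma^2}\Big)\ge p^{-5\lambda/6-o(1)}\ge\pi_0 .
\]

\subsection{End of the proof}

Let $\tilde f=T^{-1}f$. It depends only on $x_S$. On one coordinate, $T^{-1}$ has norm $1/\rho$ for the supremum norm, so $|\tilde f|\le\rho^{-k}L$. For $u$ in a good node $B'$, set
\[
h(u)=\tilde f(u)\,\frac{\1\{I_{B',u_S}\}}{\P(I_{B',u_S}\mid\cG)},
\]
and set $h=0$ on $\mathcal N$. Then $h$ is constant on the leaves of $\cT$. Given $\cG$, its restrictions to the nodes of depth $d$ are independent, its mean is $\tilde f(1-\1_{\mathcal N})$, and its second moment is at most $\rho^{-2k}L^2/\pi_0$ at every point. By Proposition~\ref{pr:cover} and \eqref{eq:coll},
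\[
\E\,\dist(f,V(\cT))^2\le\E\|Th-f\|^2\le\rho^{-2k}L^2\big(\theta^d/\pi_0+\E|\mathcal N|\big)\longrightarrow0
\]
uniformly in $f$. The statements about $\hat f$ and $\hat f'$ follow from Proposition~\ref{pr:est}. \hfill$\square$

\end{document}
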